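# Combinatorial minmax regret problems with more than two stages under interval uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-stage minmax regret model, part of a solution is bought at known costs and the rest after uncertain interval costs are revealed. In this paper the costs may change within their intervals any number of times, and elements can be bought after every change. The optimal regret is compared with the regret of the two-stage problem after the least favourable drop in the first-stage costs. If solutions have at most $r$ elements, the largest possible ratio is $(1+o(1))\log_2 r$, with no restriction on the number of stages. For matroids it is only $\Theta(\log\log r)$, and a simple threshold policy attains the upper bound. For the problem of selecting $p$ items it equals $\log_2\log_2p+O(1)$.

## 1 Introduction

Let $E$ be a set of $n$ elements and let $\mathcal X$ be a nonempty family of subsets of $E$, called feasible solutions. Given costs $c\in\mathbb R^E_+$, write $c(S)=\sum_{i\in S}c_i$. The underlying deterministic problem is

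$$f(c)=\min_{S\in\mathcal X}c(S).\tag{$\mathcal P$}$$

Throughout, $r\ge2$ bounds the size of the feasible solutions, and $\log$ is the logarithm to base 2.

Under interval uncertainty, all we know is that $c\in\mathcal U=\prod_{i\in E}[\underline c_i,\overline c_i]$. The single-stage minmax regret version of $\mathcal P$ is surveyed in [1]. Solving $\mathcal P$ for the midpoint costs approximates it within 2 [6], and recent inapproximability bounds can be found in [7].

Goerigk, Kasperski and Zieliński [4] introduced a two-stage version. Some elements are bought at known costs $C$, and the solution is completed once $c\in\mathcal U$ is known. The regret is measured against a buyer who sees both cost vectors in advance. They proved NP-hardness for the shortest path problem and gave a compact mixed integer program for the selection problem. Continuous two-stage regret problems are treated in [9].

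A buyer usually sees more than two price lists. Each further list is an opportunity, but it also helps the buyer with hindsight. We therefore ask: *how much of the regret over a long horizon is already present in the two-stage model?*

For a single divisible good the answer is known. With $T$ uncertain prices in an interval of unit length, the optimal regret of one-way trading is $(1-1/T)^T$ [10]. So two prices account for the regret up to the factor $4/e$. For multi-stage covering problems with uncertain demands and the minmax cost criterion, policies that act in only two stages are analysed in [5]. We are not aware of earlier work on this question for combinatorial regret problems.

Let $Z_T$ be the optimal regret with $T$ stages. Let $W$ be the largest optimal value of the problem from [4] when the first-stage costs are lowered to $\min\{C,c\}$ for some $c\in\mathcal U$. Then $W\le Z_T$ for $T\ge3$. We prove the following bounds on the supremum of $Z_T/W$ over all instances and all $T$.

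| Problem $\mathcal P$ | Lower bound | Upper bound |
|---|---|---|
| arbitrary | $\log r-O(\log\log r)$ | $\log r+\log\log r+6$ |
| base of a matroid of rank $r$ | $\log\log r-6$ | $2\log\log r+O(1)$ |
| selection of $p$ items | $\log\log p-6$ | $\log\log p+O(1)$ |
| minimum spanning tree | $\Omega(\log\log n)$ | $O(\log\log n)$ |
| shortest path | $\Omega(\log\log n)$ | $O(\log n)$ |

The upper bounds are constructive. For matroids, every $\alpha$-approximate first-stage solution of the two-stage problem extends in polynomial time to an $O(\alpha+\log\log r)$-approximate policy, for every $T\ge3$. The lower bounds need no complexity assumptions, and they also hold for the ratio $Z_T/Z_3$.

Section 2 defines the model. Sections 3 and 4 prove the upper bounds for arbitrary and for matroidal problems. Sections 5 and 6 deal with selection and with network problems. Section 7 shows that the general bound is tight.

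## 2 Problem formulation

We use $\wedge$ and $\vee$ for the componentwise minimum and maximum, and $[x]_+=\max\{0,x\}$. A *partial solution* is a subset $X$ of a feasible solution. Define

$$f_X(c)=\min\{c(S\setminus X):X\subseteq S\in\mathcal X\},\qquad \mathrm{Opt}(c)=f(C\wedge c),$$

where $C\in\mathbb R^E_+$ is the vector of first-stage costs and $\mathcal U\subseteq\mathbb R_+^E$. As in [4], the maximum regret of $X$ is

$$Z(X)=\max_{c\in\mathcal U}\big(C(X)+f_X(c)-\mathrm{Opt}(c)\big).$$

In particular,

$$\mathrm{Opt}(c)\le C(X)+f_X(c)\le \mathrm{Opt}(c)+Z(X)\qquad\text{for all }c\in\mathcal U.\tag{1}$$

In the *$T$-stage problem*, $T\ge2$, the costs in stage 1 are $c^1=C$. The costs $c^2,\dots,c^T$ are arbitrary members of $\mathcal U$. A *policy* chooses in stage $t$ a set $X_t$, as a deterministic function of $c^1,\dots,c^t$. These sets must be disjoint and their union must be in $\mathcal X$. The regret of the policy is

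$$\sum_{t=1}^Tc^t(X_t)-\mathrm{Opt}(c^2\wedge\dots\wedge c^T).$$

Let $Z_T=Z_T(C)$ be the infimum, over all policies, of the worst-case regret. Thus $Z_2=\min_XZ(X)$ is the optimal value studied in [4].

One cannot bound $Z_T$ in terms of $Z_2(C)$ alone. Suppose that a single element must be bought, with first-stage cost 1 and interval $[0,1]$. Then $Z_2=0$, because we can wait. With three stages, an offer of $1/2$ in stage 2 can be regretted by $1/2$ whether or not we accept it. The two-stage model shows this risk when its first-stage cost is lowered to $1/2$. We therefore use the reference value

$$W=\max_{c\in\mathcal U}Z_2(C\wedge c).$$

**Proposition 1.** *We have $Z_2\le W\le Z_3\le Z_4\le\cdots$. If $C=\overline c$, then $W=Z_3$.*

*Proof.* A purchase at cost $\overline c_i$ can be postponed to the last stage without loss. Hence $Z_2(C)\le Z_2(C\wedge\overline c)\le W$. For the same reason $Z_T\le Z_{T+1}$: run a $(T+1)$-stage policy with a fictitious stage of costs $\overline c$ inserted before the last one.

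Given a three-stage policy and $c^2=c$, the set $X_1\cup X_2$ is a first-stage solution for the costs $C\wedge c$. Its cost there is no larger, and the hindsight optimum is the same. So $W\le Z_3$.

If $C=\overline c$, we can skip stage 1 and solve the two-stage problem with first-stage costs $c^2$. This gives $Z_3\le W$. ∎

## 3 A general upper bound

For $w\in\mathcal U$ and an integer $\ell\ge0$, define the scenario

$$w^{[\ell]}=\overline c\wedge\big(\underline c+2^\ell(w-\underline c)\big).$$

It arises from $w$ by doubling, $\ell$ times, the excess of every cost over its lower bound. All our upper bounds rest on the following fact.

**Lemma 1.** *For all $w\in\mathcal U$ and $\ell\ge0$, we have $\mathrm{Opt}(w^{[\ell]})\le \mathrm{Opt}(w)+\ell W$.*

*Proof.* Since $(w^{[\ell]})^{[1]}=w^{[\ell+1]}$, it suffices to treat $\ell=1$. Put $\delta=C\wedge w-C\wedge\underline c$. The function $x\mapsto\min\{C_i,x\}$ is concave and nondecreasing, so

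$$C\wedge w^{[1]}\le (C\wedge w)+\delta.\tag{2}$$

Let $S\in\mathcal X$ be optimal under $C\wedge w$. Let $D$ equal $C\wedge w$ on $S$ and $C\wedge\overline c$ outside $S$. Then $Z_2(D)\le W$. Take an optimal first-stage solution $X$ for the costs $D$. Consider the second-stage scenario that equals $\underline c$ on $X$ and $\overline c$ outside $X$.

With hindsight, $S$ can be bought for $\mathrm{Opt}(w)-\delta(X\cap S)$. A buyer who starts with $X$ pays $\min\{C_i,w_i\}$ for $i\in X\cap S$, and at least $\min\{C_i,\overline c_i\}$ for every other element bought. By (2), the total is at least $\mathrm{Opt}(w^{[1]})-\delta(X\cap S)$. Subtracting gives $Z_2(D)\ge \mathrm{Opt}(w^{[1]})-\mathrm{Opt}(w)$. ∎

Write $\Delta=\mathrm{Opt}(\overline c)-\mathrm{Opt}(\underline c)$.

**Lemma 2.** *We have $\Delta\le2(\lceil\log r\rceil+1)W$ and $\Delta\le(\log r+\log\log r+5)W$.*

*Proof.* Fix $\ell$ and let $w_i=\min\{\overline c_i,\underline c_i+2^{-\ell}\Delta\}$. Then $\mathrm{Opt}(w)\le \mathrm{Opt}(\underline c)+r2^{-\ell}\Delta$ and $w_i^{[\ell]}=\min\{\overline c_i,\underline c_i+\Delta\}$.

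Consider any $S\in\mathcal X$ under the costs $C\wedge w^{[\ell]}$. Either these costs agree with $C\wedge\overline c$ on $S$, or some $i\in S$ costs $\underline c_i+\Delta$. In both cases $S$ costs at least $\mathrm{Opt}(\underline c)+\Delta$. Lemma 1 now gives

$$(1-r2^{-\ell})\Delta\le\ell W.$$

The choice $\ell=\lceil\log r\rceil+1$ proves the first bound. For $\ell=\lceil\log r+\log\log r\rceil+1$ we have $r2^{-\ell}\le1/(2\log r)$ and $\ell\le3\log r$. Thus $\Delta\le\ell(1+1/\log r)W\le(\ell+3)W$, which proves the second. ∎

**Theorem 1.** *For every problem $\mathcal P$ and every $T$, we have $Z_T\le(\log r+\log\log r+6)W$.*

*Proof.* Buy an optimal first-stage solution $X$ of the two-stage problem, and complete it optimally in stage $T$. By (1), the regret is at most

$$C(X)+f_X(\overline c)-\mathrm{Opt}(\underline c)\le Z_2+\Delta.$$

Apply Proposition 1 and Lemma 2. ∎

## 4 Matroidal problems

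In this section $\mathcal X$ is the family of bases of a matroid of rank $r$, with rank function $\rho$ and closure operator $\mathrm{cl}$. The partial solutions are the independent sets.

### 4.1 Marginal values

Let $E_\lambda(c)=\{i:c_i\le\lambda\}$. The greedy completion of $X$ contains exactly $r-\rho(X\cup E_\lambda(c))$ elements of cost above $\lambda$. Hence

$$f_X(c)=\int_0^\infty\big(r-\rho(X\cup E_\lambda(c))\big)\,d\lambda.\tag{3}$$

For $i\notin \mathrm{cl}(X)$, the *marginal value* of $i$ is $\theta_i^X(c)=f_X(c)-f_{X\cup\{i\}}(c)$. The next lemma collects standard consequences of (3). For part (b) see, e.g., [11, Proposition 2].

**Lemma 3.** *Let $X\subseteq Y$ be independent sets.*

*(a) The function $f_X(c)-f_Y(c)$ is nondecreasing in $c$.*

*(b) For all $c,c'$, we have $f_X(c)+f_X(c')\le f_X(c\wedge c')+f_X(c\vee c')$.*

*(c) The value $\theta^X_i(c)$ is at most $c_i$, is nondecreasing in $c$, and is nonincreasing in $X$. If $c'_i=\theta_i^X(c)$ for all $i\notin \mathrm{cl}(X)$, then $f_X(c')=f_X(c)$.*

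*Proof.* By submodularity, $\rho(Y\cup A)-\rho(X\cup A)$ does not decrease when $A$ shrinks. This gives (a). Submodularity also gives (b), because the level sets of $c\wedge c'$ and $c\vee c'$ are the union and the intersection of those of $c$ and $c'$.

By (3), $\theta_i^X(c)$ is the smallest $\lambda$ such that $i\in \mathrm{cl}(X\cup E_\lambda(c))$. This proves the first sentence of (c). It also shows that $X\cup E_\lambda(c')$ and $X\cup E_\lambda(c)$ have the same closure, which proves the second. ∎

The next lemma separates the loss from buying too early from the loss from rejecting offers.

**Lemma 4.** *If $X\subseteq Y$ are independent and $m,c\in\mathcal U$, then*

$$f_Y(c)-f_X(m\wedge c)\le\big(f_Y(\underline c)-f_X(\underline c)\big)+\big(f_Y(\overline c)-f_Y(m)\big).$$

*Proof.* By Lemma 3(a), $f_Y(m\wedge c)-f_X(m\wedge c)\le f_Y(\underline c)-f_X(\underline c)$. By Lemma 3(b),

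$$f_Y(c)-f_Y(m\wedge c)\le f_Y(m\vee c)-f_Y(m)\le f_Y(\overline c)-f_Y(m).$$

Add the two inequalities. ∎

### 4.2 A threshold policy

Set

$$j=\big\lceil\log(\lceil\log r\rceil+1)\big\rceil\le\log\log r+3,\qquad q=2^{-j}.$$

By Lemma 2, $q\Delta\le2W$. Our policy accepts an offer if its price does not exceed a weighted mean of two marginal values. The use of marginal values in a contracted matroid as thresholds is familiar from the prophet inequality of Kleinberg and Weinberg [8].

**Algorithm 1.**

1. In stage 1, buy a given independent set $X_1$ and set $X:=X_1$.
2. In each stage $t=2,\dots,T-1$, scan the elements in any order. Buy $i$ and add it to $X$ if $i\notin \mathrm{cl}(X)$ and
$$c_i^t\le(1-q)\,\theta_i^X(\underline c)+q\,\theta_i^X(\overline c).$$
3. In stage $T$, buy a cheapest completion of $X$.

The algorithm makes $O(n)$ calls to the greedy algorithm per stage.

Fix a cost sequence. From now on, $X$ is the set held just before stage $T$, and $m=\overline c\wedge c^2\wedge\dots\wedge c^{T-1}$. For $i\notin \mathrm{cl}(X)$ put $a_i=\theta_i^X(\underline c)$ and $b_i=\theta_i^X(\overline c)$. Finally, let

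$$\Delta_X=f_X(\overline c)-f_X(\underline c),\qquad U=f_X(\overline c)-f_X(m).$$

**Lemma 5.**

*(a) For all $i\notin \mathrm{cl}(X)$, we have $m_i-a_i\ge q(b_i-a_i)$.*

*(b) For all $w\in\mathcal U$ and $\ell\ge0$, we have $f_X(w^{[\ell]})-f_X(w)\le\ell W+Z(X_1)$.*

*(c) The regret of Algorithm 1 is at most $2Z(X_1)+2W+U-q\Delta_X$.*

*Proof.* (a) Element $i$ was rejected in each of the stages $2,\dots,T-1$. By Lemma 3(c) its threshold never increased, so each of these prices exceeds the final threshold $(1-q)a_i+qb_i$. Also $\overline c_i\ge b_i\ge a_i$.

(b) By Lemma 3(a), the left-hand side is at most $f_{X_1}(w^{[\ell]})-f_{X_1}(w)$. Now use (1) and Lemma 1.

(c) Let $P$ be the amount paid in step 2. The thresholds of the accepted elements telescope, so

$$P\le(1-q)\big(f_{X_1}(\underline c)-f_X(\underline c)\big)+q\big(f_{X_1}(\overline c)-f_X(\overline c)\big).$$

By (1), $f_{X_1}(\overline c)-f_{X_1}(\underline c)\le\Delta+Z(X_1)$. Therefore

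$$P+f_X(\underline c)-f_{X_1}(\underline c)\le q\big(\Delta+Z(X_1)-\Delta_X\big).\tag{4}$$

Again by (1), the regret is at most $Z(X_1)+P+f_X(c^T)-f_{X_1}(m\wedge c^T)$. Apply Lemma 4 to $X_1\subseteq X$, then use (4) and $q\Delta\le2W$. ∎

It remains to bound $U$. We would like to double the rejected prices until they become worthless, and then apply Lemma 5(b). However, an element may have been rejected at its lower bound, where doubling has no effect. We therefore first raise $m$ slightly, at a cost covered by the term $-q\Delta_X$.

**Theorem 2.** *For every matroid and every $T$, Algorithm 1 has regret at most $3Z(X_1)+(2j+2)W$. In particular,*

$$Z_T\le(2j+5)W\le(2\log\log r+11)W.$$

*Proof.* Define $w_i=\min\{\overline c_i,\ m_i+q(\underline c_i-a_i)\}$ for $i\notin \mathrm{cl}(X)$, and $w_i=m_i$ otherwise. Since $a_i\le\underline c_i$, we have $w\in\mathcal U$.

Let $B$ be a cheapest completion of $X$ under $m$. Then $\underline c(B)\le m(B)\le f_X(\overline c)$. By Lemma 3(c), $a(B)\ge f_X(\underline c)$. Hence

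$$f_X(w)\le m(B)+q\big(\underline c(B)-a(B)\big)\le f_X(m)+q\Delta_X.\tag{5}$$

Let $i\notin \mathrm{cl}(X)$. If $w_i<\overline c_i$, then Lemma 5(a) gives

$$w_i-\underline c_i=(m_i-\underline c_i)+q(\underline c_i-a_i)\ge q(m_i-a_i)\ge q^2(b_i-a_i)\ge q^2(b_i-\underline c_i).$$

As $b_i\le\overline c_i$, it follows that $w_i^{[2j]}\ge b_i$. This also holds when $w_i=\overline c_i$. By Lemma 3(c), $f_X(w^{[2j]})\ge f_X(\overline c)$.

Lemma 5(b) and (5) now yield $U-q\Delta_X\le2jW+Z(X_1)$, and Lemma 5(c) proves the first claim. For the second, choose $X_1$ with $Z(X_1)=Z_2\le W$. ∎

**Corollary 1.** *Let $T\ge3$. If $Z(X_1)\le\alpha Z_2$, then Algorithm 1 has regret at most $(3\alpha+2j+2)Z_T$. If $C\ge\overline c$, then Algorithm 1 with $X_1=\emptyset$ is a polynomial-time $O(\log\log r)$-approximation.*

*Proof.* Combine Theorem 2 with Proposition 1. If $C\ge\overline c$, then $Z(\emptyset)=0$. ∎

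## 5 The selection problem

Here $\mathcal X$ consists of all $p$-element subsets of $E$, and $r=p$. An optimal set $X_1$ can be computed from the compact formulation in [4]. We determine the worst ratio $Z_T/W$ up to an additive constant.

### 5.1 An improved upper bound

**Theorem 3.** *For the selection problem, Algorithm 1 has regret at most $5Z(X_1)+(j+4)W$. In particular, $Z_T\le(\log\log p+12)W$.*

*Proof.* By Lemma 5(c), it suffices to show that

$$U-q\Delta_X\le(j+2)W+3Z(X_1).\tag{6}$$

Let $k=p-|X|$. If $k=0$, then $U=0$, so assume $k\ge1$. We only consider items outside $X$, since $f_X$ does not depend on the others. Let $\underline\mu$ be the $k$th smallest of their lower bounds and $\overline\mu$ the $k$th smallest of their upper bounds. Then

$$a_i=\min\{\underline c_i,\underline\mu\},\qquad b_i=\min\{\overline c_i,\overline\mu\}.$$

Define a scenario $w$ by $w_i=m_i$ if $\underline c_i\le\underline\mu$, and $w_i=m_i+q[b_i-m_i]_+$ otherwise. In both cases $w_i-\underline c_i\ge q(b_i-\underline c_i)$. In the first case this is Lemma 5(a), and in the second it follows from $m_i\ge\underline c_i$. Thus $w^{[j]}\ge b$, and Lemmas 3(c) and 5(b) give

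$$f_X(\overline c)\le f_X(w)+jW+Z(X_1).\tag{7}$$

Let $A$ and $B$ be sets of $k$ cheapest items under $\overline c$ and $m$, respectively. Put

$$H=\{i\in B\setminus A:\underline c_i>\underline\mu\},\qquad s=q(\overline\mu-\underline\mu).$$

For $i\in H$ we have $a_i=\underline\mu$ and $b_i=\overline\mu$. Hence $m_i\ge\underline\mu+s$ by Lemma 5(a), and $w_i-m_i\le s$. Moreover, $w(A)-m(A)\le q(\overline c(A)-m(A))\le q\Delta_X$. On the remaining items of $B$ we have $w_i=m_i$. Therefore

$$f_X(w)\le w(B)\le f_X(m)+q\Delta_X+|H|s.\tag{8}$$

We claim that $|H|s\le2(W+Z(X_1))$. Assume $H\ne\emptyset$. Every item with $m_i<\underline\mu+s$ lies in $B\setminus H$. So at most $k-|H|$ items have $\overline c_i<\underline\mu+s$.

Define a scenario $v$ by $v_i=\min\{\overline c_i,\underline\mu+s/2\}$ if $\underline c_i\le\underline\mu$, and $v_i=\overline c_i$ otherwise. Then $v_i^{[1]}\ge\min\{\overline c_i,\underline\mu+s\}$ for all $i$. For $\lambda\in[\underline\mu+s/2,\underline\mu+s)$, at least $k$ items cost at most $\lambda$ under $v$, while at most $k-|H|$ do so under $v^{[1]}$. By (3),

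$$f_X(v^{[1]})-f_X(v)\ge|H|s/2.$$

Lemma 5(b) proves the claim. Together with (7) and (8), this gives (6). ∎

### 5.2 A matching lower bound

All our lower bound instances have $C=\overline c$, so that $W=Z_3=\max_{D\in\mathcal U}Z_2(D)$. They use two kinds of elements. A *fixed* element has the same cost in every scenario. An *open* element has the interval $[0,M]$. In each instance $\Delta>0$, so $W>0$ by Lemma 2.

**Lemma 6.** *Consider the selection problem with $p$ fixed items of costs $h_i=\ln(1+1/i)$, $i=1,\dots,p$, and at least $p$ open items, where $M\ge h_1$. For all first-stage costs $D\in\mathcal U$, some set $Y$ of open items has maximum regret at most $\ln2$ in the two-stage problem.*

*Proof.* Let $Y$ consist of the $x$ cheapest open items under $D$, where $x\le p$ is as large as possible subject to $D(Y)\le1/2$. We have $f(\underline c)=f_Y(\underline c)=0$. By Lemma 4 with $X=\emptyset$ and $m=D$, the maximum regret of $Y$ is at most

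$$D(Y)+f_Y(\overline c)-f_Y(D).\tag{9}$$

If $x=p$, this is at most $1/2$. Otherwise every open item outside $Y$ costs more than $\pi=1/(2(x+1))$. Then $f_Y(\overline c)=\sum_{i>x}h_i$ and $f_Y(D)\ge\sum_{i>x}\min\{h_i,\pi\}$. Since $h_i=\int_i^{i+1}dy/y$, we get

$$f_Y(\overline c)-f_Y(D)\le\sum_{i>x}[h_i-\pi]_+\le\int_{x+1}^\infty\Big[\frac1y-\pi\Big]_+dy=\ln2-\frac12.$$

Thus (9) is at most $\ln 2$. ∎

The next proof uses falling prices that may jump back at any moment, as in the lower bounds for one-way trading [3].

**Lemma 7.** *Consider a matroid of rank $k$ in which the open elements contain a base and the fixed elements form a base. Let the fixed costs satisfy $M\ge h_1\ge\dots\ge h_k$ and $h_i\ge\ln(1+1/i)$. If $d$ is a positive integer with $2^d\le k$, then $Z_{d+2}\ge\ln d-3$.*

*Proof.* Take a policy with worst-case regret $V$. For $t=1,\dots,d$, let all open elements cost $\pi_t=2^{-t}$ in stage $t+1$. Let $x_t$ be the number of open elements held after that stage, and put $x_0=0$. Since $M\ge\pi_1$, the amount paid for these elements is at least

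$$\sum_{s\le t}\pi_s(x_s-x_{s-1})=\pi_tx_t+\frac12\sum_{s<t}\pi_sx_s.$$

Suppose that the costs instead return to $\overline c$ for good after stage $t+1$. The other $k-x_t$ elements of the final base then cost at least $\sum_{i>x_t}h_i$. With hindsight, one can take the fixed elements cheaper than $\pi_t$ and complete them with open elements, paying $\sum_i\min\{h_i,\pi_t\}$. Hence, for $t=1,\dots,d$,

$$V\ge\frac12\sum_{s<t}\pi_sx_s+\sum_{i>x_t}[h_i-\pi_t]_+.\tag{10}$$

Put $y_t=\pi_t(x_t+1)$. The last sum in (10) is at least $[-\ln y_t-1]_+$. This is clear if $y_t\ge1$. Otherwise it follows by summing $h_i-\pi_t$ over $x_t<i<2^t$.

Define $g_t=V+\frac12-\frac12\sum_{s<t}y_s$ for $t=1,\dots,d+1$. As $\sum_s\pi_s<1$, inequality (10) gives $g_t\ge[-\ln y_t-1]_+$ for $t\le d$. Consequently,

$$g_t-g_{t+1}=\frac{y_t}2\ge z_t,\qquad\text{where } z_t=\tfrac12e^{-g_t-1}\le1.$$

Using $1-e^{-z}\ge z/2$ on $[0,1]$, we obtain

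$$e^{g_t}-e^{g_{t+1}}\ge e^{g_t}z_t/2=\frac1{4e}.$$

Summing over $t$ gives $e^{V+1/2}=e^{g_1}\ge d/(4e)$. Thus $V\ge\ln d-\ln4-3/2\ge\ln d-3$. ∎

**Theorem 4.** *For every $p\ge2$, there is a selection instance with $2p$ items and $W>0$ such that $Z_T\ge(\log\log p-6)W$ for all $T\ge\lfloor\log p\rfloor+2$.*

*Proof.* Take the instance of Lemma 6 with $p$ open items, so that $W\le\ln2$. Apply Lemma 7 with $d=\lfloor\log p\rfloor\ge\frac12\log p$. It gives $Z_T\ge\ln d-3\ge(\log\log p-6)\ln2$, and the claim follows. ∎

## 6 The spanning tree and shortest path problems

The unbounded ratio also occurs in simple networks.

**Theorem 5.** *There are instances with $n$ elements, $W>0$ and $Z_T/W=\Omega(\log\log n)$ for some $T=O(\log n)$, both for the minimum spanning tree problem in outerplanar graphs and for the shortest path problem in acyclic networks.*

*Proof.* We begin with spanning trees. Let $k=2^d$ and take nodes $v_1,\dots,v_{k+1}$. For $i=1,\dots,k$, add

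- a fixed edge $\{v_i,v_{i+1}\}$ of cost $2^{\nu(i)+1}/k$, where $2^{\nu(i)}$ is the largest power of two dividing $i$;
- an open edge $\{v_i,v_{k+1}\}$, called the *spoke* at $v_i$, with $M=2$.

The $i$th largest fixed cost is $2^{1-\lceil\log i\rceil}\ge1/i$. So Lemma 7 gives $Z_{d+2}\ge\ln d-3$.

We show that $W\le2$. A *block* is a set $\{v_{(s-1)2^\ell+1},\dots,v_{s2^\ell}\}$ with $0\le\ell\le d$ and $1\le s\le k/2^\ell$. Its *weight* is $2^{\ell+1}/k$. Given $D\in\mathcal U$, call a block *cheap* if one of its spokes costs at most its weight.

Form $Y$ by taking one such spoke from each inclusion-minimal cheap block. These blocks are disjoint, so $D(Y)\le2$. Every cheap block has a spoke in $Y$.

For $0\le\lambda<2$, the components formed by the fixed edges of cost at most $\lambda$ are $\{v_{k+1}\}$ and blocks of weight above $\lambda$. A spoke that costs at most $\lambda$ under $D$ therefore starts in a component that is a cheap block. So it lies in $\mathrm{cl}(Y\cup E_\lambda(\overline c))$. For $\lambda\ge2$ this closure contains all edges. By (3), $f_Y(D)=f_Y(\overline c)$. Since $f(\underline c)=f_Y(\underline c)=0$, the bound (9) applies and gives $Z_2(D)\le2$.

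We now simulate this instance by paths. Take open arcs $(\sigma_i,\tau_i)$ for $i=1,\dots,k$, a source $\tau_0$ and a sink $\sigma_{k+1}$. Add a fixed arc $(\tau_i,\sigma_{i'})$ for all $0\le i<i'\le k+1$, with the following cost.

- If $i=0$, it is the total cost of the fixed edges between $v_1$ and $v_{i'}$.
- If $i\ge1$, it is the total cost of the fixed edges between $v_i$ and $v_{i'}$, less the largest of these costs.

Each set $Q$ of open arcs is the set of open arcs of exactly one source–sink path. The fixed arcs of this path cost the same amount, $\varphi(Q)$, as a cheapest completion of the spokes $Q$ by fixed edges.

In both instances, purchases of fixed elements can be postponed to the last stage. Both therefore reduce to buying a set $Q$ of open elements over time and then paying $\varphi(Q)$. Hence they have the same values $W$ and $Z_T$. ∎

The function $\varphi$ is nonincreasing. So the bound also holds for the second variant of the shortest path problem in [4], in which unused arcs may be bought.

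## 7 Tightness of the general bound

The policy in Theorem 1 ignores every intermediate offer. We now show that its guarantee is asymptotically the best possible. We add to the instance of Lemma 6 constraints that cost little when offers are seen together, but become traps when offers arrive one at a time.

**Theorem 6.** *There is a polynomially solvable problem $\mathcal P$ which, for every sufficiently large $r$, has an instance with $O(r^2)$ elements, $W>0$ and*

$$Z_{2r+2}\ge\big(\log r-O(\log\log r)\big)W.$$

*Proof.* Let $L=\lceil\ln r\rceil\ge3$ and $M=\ln(r+1)$. There are $r$ fixed items of costs $h_i=\ln(1+1/i)$, and $r$ groups of open items. Group $g$ consists of a *key* $z_g$ and two sets $A_g,B_g$ of $r$ items each. A set $S$ is *blocked in group $g$* if

$$z_g\in S,\qquad|S\cap A_g|>L,\qquad|S\cap B_g|>L\,|S\cap A_g|.$$

The feasible solutions are the $r$-element sets that are blocked in no group. The deterministic problem is solved by enumerating the three counts within each group and combining the groups by dynamic programming. Note that completing $x$ open items with the cheapest fixed items costs $\ln\frac{r+1}{x+1}$.

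We prove two claims.

1. *We have $W\le\ln2-\ln(1-2/L)$.* Given $D\in\mathcal U$, let $Y$ be the set from Lemma 6 for the selection problem on the same items, with $p=r$. Obtain $Y'$ from $Y$ by removing $z_g$ whenever $|Y\cap A_g|>L$. This removes at most $|Y|/L$ items. We buy $Y'$ in the first stage.

   Given a second-stage scenario, let $Q\supseteq Y$ be the set of open items held after an optimal completion of $Y$ in the selection problem. Remove $Y\setminus Y'$ from $Q$. Then repair each group $g$ in which the remaining set is blocked. If $z_g\notin Y'$, remove $z_g$. If $z_g\in Y'$, remove the items of $A_g\setminus Y$, which leaves at most $L$ items of $A_g$. Either repair removes fewer than $|Q\cap B_g|/L$ items.

   The resulting set contains $Y'$, is blocked in no group, and has at least $(1-2/L)|Q|$ items. Complete it with the cheapest fixed items. Compared with the selection problem, we pay no more for open items and at most $-\ln(1-2/L)$ more for fixed items. The hindsight optimum is no smaller than in the selection problem. This proves the claim.

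2. *We have $Z_{2r+2}\ge\ln\frac{r+1}{(L+1)^2+2}$.* To *offer* an item means to give it cost 0 in the current stage. All other open items cost $M$.

   Starting in stage 2, offer the keys one per stage until the policy accepts some $z_g$. Next, offer the items of $A_g$ one per stage until the policy has accepted $L+1$ of them. Finally, offer all of $B_g$ in one stage. If either of the first two lists runs out before its stopping condition is met, make no further offers. This takes at most $2r+2$ stages in total.

   In every case all keys, all of $A_g$, or all of $B_g$ have been offered. So the hindsight optimum is 0. A policy that buys an open item at cost $M$ has regret at least $\ln(r+1)$. Any other policy ends with at most $1+(L+1)+L(L+1)=(L+1)^2+1$ open items, because its solution is not blocked. Its fixed items then cost at least the claimed amount.

By the two claims, $W\le\ln2+O(1/\ln r)$ and $Z_{2r+2}\ge\ln r-O(\ln\ln r)$. Dividing proves the theorem. ∎

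## 8 Conclusions

We have measured how well the two-stage minmax regret model represents longer horizons. Extra stages can increase the regret, relative to $W$, by a factor of $(1+o(1))\log r$ in general. For matroids the factor is only $\Theta(\log\log r)$. There, an optimal first-stage solution of the two-stage problem, followed by a threshold rule, attains this guarantee for all horizons at once.

Several questions remain open. The leading constant is 1 for selection, but for arbitrary matroids we only know that it lies between 1 and 2. For shortest paths, the order of growth lies between $\log\log n$ and $\log n$. Our lower bounds concern the ratio $Z_T/W$, so they do not exclude a constant-factor approximation of $Z_T$ based on a stronger lower bound than $W$. Finally, we have considered deterministic policies and intervals that are the same in all stages after the first. It would be interesting to treat stage-dependent intervals, as well as randomized policies against an oblivious adversary (see [2]).
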